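# A Short Convergence Proof for a Common Solution Algorithm for Equilibrium, Inclusion and Fixed Point Problems in Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Patel and Shukla on an algorithm for finitely many monotone equilibrium problems, a monotone inclusion and finitely many nonexpansive mappings in a finite dimensional Hadamard manifold. As in their theorem, a common solution is assumed to exist, the iterates are assumed to be defined, and the parameters stay in compact ranges. The forward step must be either nonexpansive for one step size above the supremum of those used, or a uniform contraction at the step sizes used. The proof consists of a midpoint argument and one passage to a subsequence. It includes the nonexpansive case, which the original statement allows but the original argument does not reach.

*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25.

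*Key words and phrases.* Hadamard manifolds, equilibrium problems, inclusion problems, forward–backward step.

## 1. Introduction

Rockafellar [14] proved that the proximal point method finds a zero of a maximal monotone operator in a Hilbert space, and Li et al. [10] carried the method over to Hadamard manifolds. In that setting, Al-Homidan et al. [1] looked for a zero of a sum $G+H$ of monotone vector fields that is also a fixed point of a nonexpansive mapping.

For a bifunction $F:\mathcal E\times\mathcal E\to\mathbb R$, the equilibrium problem asks for a point of
$$EP(F)=\{x\in\mathcal E: F(x,y)\ge0\text{ for all }y\in\mathcal E\}.$$
Colao et al. [5] studied this problem and its resolvent in Hadamard manifolds. Khammahawong et al. [8] combined it with an inclusion problem, and Zhu et al. [16] treated finitely many bifunctions, a sum $G+H$ and one nonexpansive mapping together.

Patel and Shukla [13] allowed finitely many nonexpansive mappings $S_i$. Their Theorem 3.1 states that algorithm (3.2) below converges to a point of
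$$\Theta=\bigcap_{i=1}^m EP(F_i)\ \cap\ (G+H)^{-1}(0)\ \cap\ \bigcap_{i=1}^m \operatorname{Fix}(S_i). \tag{1.1}$$
They assume that the forward step $P_\nu x=\exp_x(-\nu G(x))$ is $(1-\rho)$-Lipschitz for $\nu>0$, where $0\le\rho\le1$. Their proof rests on an estimate by which the $n$th iteration multiplies the distance to a solution by at most $1-\rho\vartheta_n\Upsilon_n$. When $\rho>0$, that estimate alone gives convergence. However, if a fixed $\rho>0$ works for every $\nu>0$, then letting $\nu\to0$ shows that $\mathcal E$ is a single point. The substance of the theorem as stated is therefore the case $\rho=0$. There the estimate does not give convergence, and the conclusion drawn from it can fail (Example 4.1). We know of no earlier proof of this case.

In this paper we prove the theorem for $\rho=0$ and $\rho>0$ by one argument. We show that an iteration moves every point outside $\Theta$ strictly closer to each solution, and compactness does the rest. The proof needs no asymptotic regularity estimates, infinite products, convexity of solution sets, demiclosedness principle or continuity theorem for resolvents. Its geometric input is textbook material, listed at the start of Section 2.

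Several of the ideas are classical. Strict decrease of distance combined with compactness appears in Edelstein [6] and Elsner et al. [7]. Following an equality back through a composition is also standard; see [2], [9, Lemma 7] and [13]. That device needs a common fixed point of the factors, and the forward and backward steps usually have none. Lemma 2.4 deals with this difficulty. In Hilbert space it follows from the theory of averaged operators [3]. For a gradient step alone, with a fixed point, a related statement is [12, Theorem 2.5]. Our proof of the lemma combines the argument for firm nonexpansiveness of resolvents [11] with an elementary midpoint form of flat strip rigidity (compare [4, Chapter II.2]).

## 2. Preliminaries

Let $\Sigma$ be a finite dimensional Hadamard manifold and $\mathcal E\subseteq\Sigma$ a nonempty closed geodesic convex set. Closed bounded subsets of $\Sigma$ are compact, and $\exp_x^{-1}y$ is smooth in $(x,y)$. Geodesics are affinely parametrized and may be constant. Two geodesics that agree at two times coincide. We write
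$$[x,y]_t=\exp_x(t\exp_x^{-1}y).$$
The midpoint $c=[x,y]_{1/2}$ is the only point with $d(x,c)=d(c,y)=\frac12d(x,y)$. It determines $y$ from $x$, since $y=\exp_x(2\exp_x^{-1}c)$.

We use three standard facts about geodesics $\alpha,\beta$ in $\Sigma$ (see [4, 15]).

- **(P1)** The function $t\mapsto d(\alpha(t),\beta(t))$ is convex.
- **(P2)** If $\alpha$ is not constant, then $t\mapsto d^2(\alpha(t),\zeta)$ is strictly convex for each $\zeta\in\Sigma$.
- **(P3)** With $x=\alpha(0)$ and $y=\beta(0)$,
$$\frac{d}{dt}\Big|_{t=0}d^2(\alpha(t),\beta(t))=-2\langle\alpha'(0),\exp_x^{-1}y\rangle-2\langle\beta'(0),\exp_y^{-1}x\rangle .$$

Given $\zeta\in\Sigma$, define a partial order on $\Sigma$ by
$$y\preceq_\zeta x\quad\Longleftrightarrow\quad y=x\ \text{ or }\ d(y,\zeta)<d(x,\zeta).$$
Facts (P1) and (P2) give, respectively,
$$d\big([v,x]_{1/2},[v,y]_{1/2}\big)\le\tfrac12 d(x,y), \tag{2.1}$$
$$d(y,\zeta)\le d(x,\zeta),\ \ 0<t<1\quad\Longrightarrow\quad [x,y]_t\preceq_\zeta x. \tag{2.2}$$

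**Definition 2.1.** A set-valued vector field $H$ on $\mathcal E$ is *monotone* if
$$\langle h,\exp_x^{-1}y\rangle+\langle k,\exp_y^{-1}x\rangle\le0\qquad\text{whenever }h\in H(x),\ k\in H(y).$$
It is *maximal monotone* if, in addition, it has no proper monotone extension on $\mathcal E$. Its resolvent is
$$J_\nu^H(y)=\{u\in\mathcal E: y\in\exp_u(\nu H(u))\},\qquad y\in\Sigma,\ \nu>0.$$

A maximal monotone field has a closed graph, because the displayed inequality passes to limits.

**Definition 2.2.** A bifunction $F:\mathcal E\times\mathcal E\to\mathbb R$ is *monotone* if $F(x,y)+F(y,x)\le0$ for all $x,y\in\mathcal E$. Its resolvent of order $r>0$ is
$$T_r^F(x)=\{z\in\mathcal E: \langle\exp_z^{-1}x,\exp_z^{-1}y\rangle\le rF(z,y)\text{ for all }y\in\mathcal E\}.$$

Note that $x\in T_r^F(x)$ exactly when $x\in EP(F)$. The next lemma is known (compare [5]); we include its proof.

**Lemma 2.3.** *If $F$ is monotone, $\zeta\in EP(F)$ and $z\in T_r^F(x)$, then $z\preceq_\zeta x$.*

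*Proof.* We have
$$\langle\exp_z^{-1}x,\exp_z^{-1}\zeta\rangle\le rF(z,\zeta)\le-rF(\zeta,z)\le0.$$
By (P3), the function $t\mapsto d^2([z,x]_t,\zeta)$ has nonnegative derivative at $0$. If $z\ne x$, it is strictly convex, so $d(z,\zeta)<d(x,\zeta)$. ∎

For a single-valued vector field $G$ on $\mathcal E$, we write $P_tx=\exp_x(-tG(x))$ and $(G+H)^{-1}(0)=\{x\in\mathcal E:-G(x)\in H(x)\}$.

**Lemma 2.4.** *Let $H$ be monotone, $\zeta\in(G+H)^{-1}(0)$, $x\in\mathcal E$ and $\nu>0$. Put $f(t)=d(P_tx,P_t\zeta)$, and suppose that either*

1. *$f(\mu)\le f(0)$ for some $\mu>\nu$, or*
2. *$f(\nu)\le(1-\rho)f(0)$ for some $\rho\in(0,1]$.*

*Then every $u\in J_\nu^H(P_\nu x)$ satisfies $u\preceq_\zeta x$.*

*Proof.* Let $y=P_\nu x$ and choose $h\in H(u)$ with $\exp_u(\nu h)=y$. Consider the geodesics
$$\alpha(t)=P_tx,\qquad\beta(t)=\exp_u(th),\qquad\gamma(t)=P_t\zeta,$$
and put $g(t)=d(\beta(t),\gamma(t))$. By (P1), the functions $f$, $g$ and $g^2$ are convex. Since $\beta'(0)\in H(u)$ and $\gamma'(0)\in H(\zeta)$, monotonicity and (P3) give $(g^2)'(0)\ge0$. Hence $g$ is nondecreasing on $[0,\infty)$. As $\alpha(\nu)=\beta(\nu)=y$, in both cases
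$$d(u,\zeta)=g(0)\le g(\nu)=f(\nu)\le f(0)=d(x,\zeta).$$

Suppose that all these numbers equal $D$. We must show that $u=x$. In case (2) we get $D=0$, so $u=\zeta=x$.

In case (1), the convex function $f$ attains its maximum over $[0,\mu]$ at the interior point $\nu$, so it is constant there. Also, $g$ is constant on $[0,\nu]$. Thus the points $p=\alpha(\nu/2)$, $q=\beta(\nu/2)$ and $o=\gamma(\nu/2)$ satisfy
$$d(o,p)=d(o,q)=D.$$
Let $c$ be the midpoint of $\zeta$ and $y$. Applying (2.1) once with $v=\zeta$ and twice with $v=y$, we obtain
$$d(o,c)\le\tfrac12d(\gamma(\nu),y)=\tfrac D2,\qquad d(c,p)\le\tfrac12d(\zeta,x)=\tfrac D2,\qquad d(c,q)\le\tfrac12d(\zeta,u)=\tfrac D2 .$$
By the triangle inequality, all three are equalities. So $c$ is the midpoint of $o$ and $p$, and also of $o$ and $q$. Therefore $p=q$. The geodesics $\alpha$ and $\beta$ now agree at $\nu/2$ and at $\nu$, so $x=\alpha(0)=\beta(0)=u$. ∎

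## 3. Main Results

Our standing assumptions are as follows.

(i) $\mathcal E$ is a nonempty closed geodesic convex subset of a finite dimensional Hadamard manifold $\Sigma$.

(ii) $H$ is a maximal monotone vector field on $\mathcal E$, and $G$ is a continuous single-valued vector field on $\mathcal E$.

(iii) $S_1,\dots,S_m:\mathcal E\to\mathcal E$ are nonexpansive.

(iv) $F_1,\dots,F_m:\mathcal E\times\mathcal E\to\mathbb R$ are monotone and upper semicontinuous in the first variable, and $r>0$.

(v) $0<a\le\vartheta_n,\Upsilon_n\le b<1$ and $0<\hat\nu\le\nu_n\le\tilde\nu<\infty$.

(vi) The inequality
$$d(P_\nu x,P_\nu y)\le(1-\rho)\,d(x,y)\qquad\text{for all }x,y\in\mathcal E \tag{3.1}$$
holds in at least one of these senses:

- **(G1)** with $\rho=0$, for one value $\nu=\mu>\sup_n\nu_n$;
- **(G2)** with a fixed $\rho\in(0,1]$, for every $\nu=\nu_n$.

The hypothesis of [13], namely (3.1) for all $\nu>0$ with $0\le\rho\le1$, implies (G1). Alternative (G2) covers the other natural reading, in which $\rho>0$ but only the step sizes in use are constrained.

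**Theorem 3.1.** *Assume (i)–(vi), and suppose that the set $\Theta$ in (1.1) is nonempty. Let $\eta_0\in\mathcal E$, and suppose that for all $n\ge0$*
$$\begin{cases}
u_n\in J^H_{\nu_n}(P_{\nu_n}\eta_n),\\
\varsigma_n^i=[\eta_n,S_iu_n]_{\vartheta_n},& i=1,\dots,m,\\
z_n^0\text{ is a point of }\{\varsigma_n^1,\dots,\varsigma_n^m\}\text{ farthest from }\eta_n,\\
z_n^j\in T_r^{F_j}(z_n^{j-1}),& j=1,\dots,m,\\
\eta_{n+1}=[\eta_n,z_n^m]_{\Upsilon_n}.
\end{cases} \tag{3.2}$$
*Then $\{\eta_n\}$ converges to a point of $\Theta$.*

*Proof.* Let $N\subseteq[\hat\nu,\tilde\nu]$ be the closure of $\{\nu_n:n\ge0\}$. By continuity, (G2) extends to all $\nu\in N$, so under either alternative Lemma 2.4 applies to every $\nu\in N$. A *step from $x$ to $x^+$* will mean parameters $\nu\in N$, $\vartheta,\Upsilon\in[a,b]$ and points $x,u,\varsigma^i,z^j,x^+\in\mathcal E$ related as in (3.2), with $x,x^+$ in place of $\eta_n,\eta_{n+1}$.

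First, we show that every step satisfies
$$x^+\preceq_\zeta x\ \text{ for all }\zeta\in\Theta,\qquad\text{and}\qquad x^+=x\ \Longrightarrow\ x\in\Theta. \tag{3.3}$$
Fix $\zeta\in\Theta$ and write $\preceq$ for $\preceq_\zeta$. Lemma 2.4 gives $u\preceq x$, so
$$d(S_iu,\zeta)\le d(u,\zeta)\le d(x,\zeta). \tag{3.4}$$
Hence $\varsigma^i\preceq x$ for every $i$, by (2.2). Lemma 2.3 then gives
$$z^m\preceq\dots\preceq z^1\preceq z^0\preceq x, \tag{3.5}$$
and another use of (2.2) yields $x^+\preceq x$.

If $x^+=x$, then $z^m=x$, and (3.5) forces $z^j=x$ for every $j$. Thus $x\in EP(F_j)$ for $j=1,\dots,m$. The farthest of the points $\varsigma^i$ is $x$ itself, so they all equal $x$, and $S_iu=x$ for every $i$. Now (3.4) gives $d(u,\zeta)=d(x,\zeta)$, and $u\preceq x$ forces $u=x$. Therefore $S_ix=x$ and $-G(x)=\nu^{-1}\exp_x^{-1}P_\nu x\in H(x)$. This proves (3.3).

Next, we pass to the limit. By (3.3), the sequence $d(\eta_n,\zeta)$ is nonincreasing; call its limit $D$. By (3.4) and (3.5), all points in (3.2) lie in the compact set $\{y\in\mathcal E:d(y,\zeta)\le d(\eta_0,\zeta)\}$. Choose a subsequence along which all points and parameters of the $n$th step converge, say with $\eta_n\to x$ and $\eta_{n+1}\to x^+$.

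The limits again form a step. Indeed, the first relation in (3.2) reads $\nu_n^{-1}\exp_{u_n}^{-1}P_{\nu_n}\eta_n\in H(u_n)$, and it survives because $G$ is continuous and $H$ has a closed graph. The fourth survives because each $F_j(\cdot,y)$ is upper semicontinuous. The other three survive by continuity.

Since $d(x^+,\zeta)=D=d(x,\zeta)$, statement (3.3) gives $x^+=x$ and then $x\in\Theta$. Finally, apply (3.3) with $x$ as the solution $\zeta$. The sequence $d(\eta_n,x)$ is nonincreasing and has a subsequence tending to $0$, so $\eta_n\to x$. ∎

Taking $S_1=\dots=S_m=S$ gives [13, Corollary 3.2], which concerns the problem of [16].

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1 with every $S_i$ equal to $S$, so that $z_n^0=[\eta_n,Su_n]_{\vartheta_n}$, the sequence $\{\eta_n\}$ converges to a point of $\bigcap_{i=1}^mEP(F_i)\cap(G+H)^{-1}(0)\cap\operatorname{Fix}(S)$.*

**Remark 3.3.** Theorem 3.1 contains [13, Theorem 3.1], where $z_n^0$ and $z_n^m$ are called $w_n$ and $z_n$. Both theorems concern sequences that satisfy (3.2), so the resolvent values that occur are taken to exist. We did not need boundedness of $\mathcal E$, monotonicity of $G$, or the further conditions on the $F_i$ that [13] imposes in connection with the existence of resolvents. The condition $\sum\vartheta_n\Upsilon_n=\infty$ of [13] follows from (v).

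The definition of maximality in [13] tests only points where $H$ has nonempty values. It agrees with Definition 2.1 when all values on $\mathcal E$ are nonempty. It also agrees whenever $J_\nu^H$ is defined on all of $\Sigma$, as it is taken to be in [13]. To see this, suppose that adjoining $(x,h)$ keeps $H$ monotone, and choose $k\in H(u)$ with $\exp_u(\nu k)=\exp_x(\nu h)$. By (P1) and (P3), the function $d(\exp_x th,\exp_u tk)$ is nondecreasing for $t\ge0$. It vanishes at $t=\nu$, so $(x,h)=(u,k)$.

## 4. Examples

In both examples, $\Sigma=\mathbb R$, $\mathcal E=[-1,1]$, $m=1$, $F_1=0$, $\nu_n=1$, and $H$ is the normal cone field of $\mathcal E$. Both resolvents are then the projection onto $\mathcal E$.

**Example 4.1.** Let $G=0$ and $S_1x=x$. All hypotheses of [13] hold with $\rho=0$. Here $\Theta=\mathcal E$ and $\eta_n=\eta_0$ for all $n$. Thus the assertion in the proof of [13, Theorem 3.1] that $d(\eta_n,\zeta)\to0$ for an arbitrary $\zeta\in\Theta$ fails, although the theorem is true.

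Nonzero fields satisfying (3.1) with $\rho=0$ for all $\nu>0$ exist on every Hadamard manifold of positive dimension. The gradient of a Busemann function is one; see [12, Theorem 4.1].

**Example 4.2.** Let $G(x)=2x$ and $S_1x=-x$, so that $\Theta=\{0\}$. Since $P_\nu x=(1-2\nu)x$, inequality (3.1) holds with $\rho=0$ for all $0<\nu\le1$. But $u_n=-\eta_n$ and $S_1u_n=\eta_n$, so $\{\eta_n\}$ is constant. It does not converge to a solution unless $\eta_0=0$. Hence one cannot allow $\mu=\sup_n\nu_n$ in (G1), nor $\rho=0$ in (G2).
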